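# O-BALPA: An Optimized Balanced Primal–Dual Algorithm with Application to the Minimax Complexity of Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Cao, Shi and Yang introduced BALPA for minimizing $f(\mathrm x)+r(\mathrm{Bx})$ subject to $\mathrm{Dx}=\mathrm d$, with $f$ convex and $L$-smooth. They proved convergence for stepsizes $\alpha<2/L$ and an $O(1/K)$ rate for $\alpha<1/L$. We give a variant, O-BALPA, that also evaluates one gradient and one proximal mapping per iteration. Its output converges to a primal–dual solution for every limiting stepsize $\alpha>0$. Started within distance $\Delta$ of a solution, it reduces the objective error plus $\rho$ times the constraint violation to $\varepsilon$ in $\lceil N\rceil$ iterations, where $N^2=L\Delta^2/\varepsilon+\rho^2\Delta^2/(4\varepsilon^2)$. We then prove that the best deterministic method needs $N-\frac12\ln\big(1+L\Delta^2/(\varepsilon N)\big)+c$ iterations, with $-5\le c\le 8$, for all $L,\Delta,\rho,\varepsilon>0$. The complexity of the problem, previously known up to a multiplicative constant, is thus determined up to an additive one.

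**Keywords:** Composite optimization, primal–dual algorithm, acceleration, minimax complexity, distributed optimization.

## 1 Introduction

This paper concerns the problem
$$\min_{\mathrm x\in\mathbb R^n}\ f(\mathrm x)+r(\mathrm{Bx})\quad\text{subject to}\quad \mathrm{Dx}=\mathrm d.\tag{1}$$
Here $f$ is smooth and convex, and the convex function $r$ is accessed through $\mathrm{prox}^t_r(\mathrm y)=\arg\min_{\mathrm y'}\{r(\mathrm y')+\frac1{2t}\|\mathrm y'-\mathrm y\|^2\}$. The constrained generalized Lasso and consensus optimization over a network are examples.

As in [1], put
$$\mathbf X=(\mathrm x,\mathrm y),\quad \Phi(\mathbf X)=f(\mathrm x)+r(\mathrm y),\quad \mathbf{DX}=(\mathrm{Dx},\mathrm{Bx}-\mathrm y),\quad \mathbf d=(\mathrm d,0).$$
Then (1) asks for $\Phi^*=\min\{\Phi(\mathbf X):\mathbf{DX}=\mathbf d\}$. Fix a positive definite preconditioner $\mathbf S\succeq\mathbf{DD}^{\mathsf T}$ and measure the error by
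$$\mathcal E_\rho(\mathbf X)=\Phi(\mathbf X)-\Phi^*+\rho\|\mathbf{DX}-\mathbf d\|_{\mathbf S^{-1}}.\tag{2}$$
When $\mathbf S=\mathbf{DD}^{\mathsf T}$, the last norm is the distance to the feasible affine set.

Guo, Cao, Shi and Yang [1] proposed BALPA, whose dual metric is $\mathbf Q=\alpha\mathbf S$ with $\mathbf S\succ\mathbf{DD}^{\mathsf T}$. Their Theorem 1 gives convergence for $\alpha<2/L$, whatever the norms of $\mathrm B$ and $\mathrm D$. If $\|\mathbf X^0-\mathbf X^*\|\le\Delta$, the gap estimate in their Theorem 2 gives, for the averaged iterate,
$$\mathcal E_\rho\le\frac{\Delta^2+\alpha^2\rho^2}{2\alpha K},\qquad \alpha<1/L.\tag{3}$$
We ask how far (3) can be improved by any method with one gradient and one proximal evaluation per iteration. The answer involves
$$N_f=\sqrt{\frac{L\Delta^2}{\varepsilon}},\qquad N_r=\frac{\rho\Delta}{2\varepsilon},\qquad N=\sqrt{N_f^2+N_r^2},\qquad \nu=\frac{N_f^2}{N}.\tag{4}$$

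**Table 1.** Iteration counts for $\mathcal E_\rho\le\varepsilon$.

| Method | Iterations |
|---|---|
| BALPA, as certified by (3) | at least $\max\{N_f^2/2,\ 2N_r\}$ |
| Accelerated schemes such as [8, 9] | $O(N_f+N_r)$ |
| **O-BALPA** (Theorem 2) | $\lceil N\rceil$ |
| **O-BALPA with at most one restart** (Theorem 3) | at most $N-\frac12\ln(1+\nu)+8$ |
| **Every deterministic method** (Theorem 3) | at least $N-\frac12\ln(1+\nu)-5$ |

### 1.1 Related Work

BALPA combines the balanced augmented Lagrangian method [2] with three-operator splitting [3, 4]. For methods of this family, Li and Yan [5] enlarged the dual stepsize. Dai and Yan [6] extended the ergodic $O(1/K)$ rate to $\alpha<2/L$. Nguyen et al. [7] found exact worst-case rates of Douglas–Rachford and Davis–Yin splitting. All these guarantees need order $N_f^2$ iterations.

Rates of order $L/K^2+1/K$ are due to Chen, Lan and Ouyang [8] and to Ouyang et al. [9]. Further accelerated schemes appear in [10–13]. Lower bounds of matching order are proved in [14] for gradient and proximal oracles and in [15] for matrix–vector oracles. These upper and lower bounds differ by constant factors.

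Sharp constants are known for simpler problems. The method OGM [16] is exactly optimal for one smooth function [17], and OptISTA [18] is exactly optimal for $f+r$. Without a smooth term, Peaceman–Rachford splitting halves the ergodic bound of Douglas–Rachford splitting [19]. Halpern acceleration is exactly optimal for a residual among span methods built on a fixed splitting map [20]. Upadhyaya et al. [21] treat strongly convex $f+r$, and name optimal methods for primal–dual, multi-operator and linearly composite problems as a direction for further work. We know of no earlier result with sharp constants for (1).

### 1.2 Our Contributions

We propose O-BALPA and prove three results.

1. Its output converges for every $\alpha>0$ and every preconditioner allowed in [1].
2. The denominator $2\alpha K$ in (3) becomes $4\alpha(K-L\alpha)$, with no restriction $\alpha<1/L$. Tuning $\alpha$ gives $\lceil N\rceil$ iterations.
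3. The minimax number of iterations lies in an explicit interval of length 13. In particular, the costs of the smooth and nonsmooth terms combine as $\sqrt{N_f^2+N_r^2}$.

These results concern a modified algorithm. It solves two linear systems with $\mathbf S$ per iteration, where BALPA solves one. As in (3), its output is an average.

Several ingredients are borrowed. The dummy variable in Section 2.1 follows [22], the gradient extrapolation follows [23], and the weights are those of [16, 24]. The convergence of averages is proved in the manner of Opial and Passty [25]. The hard instance joins a smoothed maximum, in the spirit of [17], to a chain of pairwise constraints, in the spirit of [14], under a resisting oracle [26]. What is new is that the smooth and nonsmooth parts are coupled, in both the algorithm and the hard instance, at the cost of only a bounded number of iterations.

### 1.3 Notations and Organization

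We write $\|\cdot\|$ for the Euclidean norm and $\|z\|_H^2=\langle z,Hz\rangle$. Section 2 develops the algorithm, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2 Algorithm Development

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient, where $L>0$. The function $r$ is proper, closed and convex. The Lagrangian $\Phi(\mathbf X)+\langle\mathbf\Lambda,\mathbf{DX}-\mathbf d\rangle$ has a saddle point $(\mathbf X^*,\mathbf\Lambda^*)$.

### 2.1 Optimized Balanced Primal–Dual Algorithm

Let $\mathbf E=(\mathbf S-\mathbf{DD}^{\mathsf T})^{1/2}$ and $\hat{\mathbf D}=[\mathbf D,\mathbf E]$, so that $\hat{\mathbf D}\hat{\mathbf D}^{\mathsf T}=\mathbf S$. For $p=(\mathrm x,\mathrm y,\mathrm w)$ define
$$F(p)=f(\mathrm x),\qquad R(p)=r(\mathrm y)+\delta_0(\mathrm w),\qquad\mathcal V=\{p:\hat{\mathbf D}p=\mathbf d\},$$
where $\delta_0$ is the indicator function of $\{0\}$. Problem (1) is the minimization of $F+R$ over $\mathcal V$.

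The projections onto $\mathcal V$ and onto its direction space are
$$\Pi p=p-\hat{\mathbf D}^{\mathsf T}\mathbf S^{-1}(\hat{\mathbf D}p-\mathbf d),\qquad P=I-\hat{\mathbf D}^{\mathsf T}\mathbf S^{-1}\hat{\mathbf D}.$$
In particular, $\mathrm{dist}((\mathbf X,0),\mathcal V)=\|\mathbf{DX}-\mathbf d\|_{\mathbf S^{-1}}$. Write $\mathcal V^\perp=\ker P$ and $g(v)=P\nabla F(v)$. The restriction of $F$ to $\mathcal V$ is convex and $L$-smooth, so [27, Theorem 2.1.5] gives
$$F(v)\ge F(v')+\langle g(v'),v-v'\rangle+\frac1{2L}\|g(v)-g(v')\|^2,\qquad v,v'\in\mathcal V.\tag{5}$$

The recursion uses stepsizes $\alpha_k>0$ and $\beta_k\ge0$ with $\beta_0=0$, a constant $C>0$, and an initial weight $A_0\ge0$. Set
$$a_k=\beta_{k-1}+\alpha_k,\qquad b_k=\alpha_k+\beta_k,\qquad \ell_k=a_{k+1}\beta_k,$$
$$A_k=A_0+\sum_{i=1}^ka_i,\qquad T_k=A_0+\sum_{i=1}^kb_i=A_k+\beta_k.$$
Given $z_0\in\mathcal V$, $u_0\in\mathcal V^\perp$ and $\hat p_0$, put $v_0=\Pi\hat p_0$. For $k\ge1$ compute
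$$\begin{aligned}
v_k&=(A_{k-1}v_{k-1}+a_kz_{k-1})/A_k,\qquad g_k=g(v_k),\\
q_k&=z_{k-1}-\beta_{k-1}(g_k-g_{k-1}),\\
p_k&=\mathrm{prox}^{\alpha_k}_R\big(q_k-\alpha_k(g_k+u_{k-1})\big),\\
u_k&=u_{k-1}+(b_k/C)(p_k-\Pi p_k),\\
z_k&=\Pi p_k+(\beta_k/\alpha_k)(\Pi p_k-q_k),\\
\hat p_k&=(T_{k-1}\hat p_{k-1}+b_kp_k)/T_k.
\end{aligned}\tag{6}$$
The vector $g_0$ is not needed, because $\beta_0=0$.

> **Algorithm 1: O-BALPA.** Choose $\alpha>0$ and $\mathbf X^0$. Let $m=\lceil2L\alpha\rceil$ and $h=\alpha/m$. Set
> $$\alpha_k=h\min\{k+1,m\},\qquad\beta_k=hk\ \ (k\le m-2),\qquad\beta_k=\alpha\ \ (k\ge m),$$
> and let $\beta_{m-1}\ge0$ solve $\beta(\beta+\alpha)=2m(m-1)h^2$.
>
> Run (6) with $C=\alpha^2$, $A_0=0$, $u_0=0$ and $z_0=\hat p_0=\Pi(\mathbf X^0,0)$.
>
> The output $\mathbf X_K$ consists of the $\mathrm x$-block of $\Pi\hat p_K$ and the $\mathrm y$-block of $\hat p_K$.

If a multiplier is wanted, one further gradient gives
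$$\mathbf\Lambda_K=\mathbf S^{-1}\hat{\mathbf D}\Big(\frac1K\sum_{k=1}^Ku_k-\nabla F(\Pi\hat p_K)\Big).$$

### 2.2 Compared to Existing Algorithms

O-BALPA keeps the order of BALPA: a proximal gradient step, a balanced dual step, and a correction. Its stepsizes do not involve $\mathrm B$ or $\mathrm D$. It differs in three ways.

- The gradient is evaluated at an average, then projected and extrapolated.
- The correction and the dual step are over-relaxed, eventually by the full factor 2.
- The stepsize rises linearly for $m$ iterations and then stays at $\alpha$. The constant $L$ determines only the length of this ramp.

For $f=0$ and $m=1$, recursion (6) is Peaceman–Rachford splitting for $R$ and $\mathcal V$.

### 2.3 O-BALPA for Distributed Optimization Problems

The matrix $\mathbf E$ need not be formed. Every $\mathrm w$-block in (6) has the form $\mathbf E\mathrm w'$, and it suffices to store $\Omega=\mathbf D^{\mathsf T}\mathrm w'$. In these variables $\Pi$ is
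$$(\mathbf X,\Omega)\mapsto(\mathbf X-\Omega-\Gamma,\ -\Gamma),\qquad\Gamma=\mathbf D^{\mathsf T}\mathbf S^{-1}\big(\mathbf D(\mathbf X-\Omega)-\mathbf d\big),$$
and $P$ is the same map with $\mathbf d=0$.

For the block-diagonal preconditioner of BALPA-Dist [1, Section 2.3], computing $\Gamma$ takes one exchange between neighbors. O-BALPA is then decentralized, with two exchanges per iteration and network-independent stepsizes. Theorems 1 and 2 cover this case.

## 3 Convergence Analysis

Assumption 1 is in force throughout. Put
$$e_k=p_k-\Pi p_k,\qquad s_k=(q_k-\Pi p_k)/\alpha_k-g_k.$$
Then $Pe_k=0$ and $Ps_k=s_k$, and the proximal step says
$$\sigma_k:=s_k-u_{k-1}-e_k/\alpha_k\in\partial R(p_k).\tag{7}$$
For $v\in\mathcal V\cap\operatorname{dom}R$ and $u\in\mathcal V^\perp$, define
$$\mathcal G(p)=F(\Pi p)+R(p)+\langle u,p-\Pi p\rangle-F(v)-R(v).$$
All upper bounds follow from the next lemma, in which $A_0\mathcal G(\hat p_0)$ is read as $0$ if $A_0=0$.

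**Lemma 1.** Let $K\ge1$, and suppose that $L\ell_k\le A_k$ and $\alpha_kb_k\le2C$ for $1\le k\le K$. Put $\hat g=g(\Pi\hat p_K)$ and $Z=z_K+\beta_K(g_K-\hat g)$. Then, for all $v$ and $u$ as above,
$$2T_K\mathcal G(\hat p_K)+\|Z-v\|^2+C\|u_K-u\|^2\le2A_0\mathcal G(\hat p_0)+\|z_0-v\|^2+C\|u_0-u\|^2+\mathcal R_K,\tag{8}$$
where
$$\begin{aligned}
\mathcal R_K={}&\sum_{k=1}^K\Big[(a_k\alpha_k-\ell_k)\|g_k-\hat g\|^2-b_k(\alpha_k-\beta_k)\|s_k+\hat g\|^2\Big]\\
&-\frac1L\Big[\sum_{k=1}^Ka_k\|g_k-g(v)\|^2+\beta_K\|\hat g-g(v)\|^2\Big].
\end{aligned}$$

**Lemma 2.** The parameters of Algorithm 1 satisfy, for all $k\ge1$,
$$\beta_k\le\alpha_k\le\alpha,\qquad a_k\alpha_k\le\ell_k\le A_k/L,\qquad T_k\ge2\alpha(k-L\alpha).$$
Hence Lemma 1 applies, and $\mathcal R_K\le0$.

*Proof:* Both lemmas are proved in Appendix A. ∎

### 3.1 Convergence Analysis of O-BALPA

**Theorem 1.** For every $\alpha>0$, the sequence $(\mathbf X_K,\mathbf\Lambda_K)$ converges to a saddle point of the Lagrangian.

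*Proof:* See Appendix B. ∎

The inner iterates $p_k$ need not converge, as Peaceman–Rachford splitting already shows.

**Theorem 2.** Let $\|\mathbf X^0-\mathbf X^*\|\le\Delta$ with $\Delta>0$. For all $\alpha>0$, $\rho>0$ and $K>L\alpha$,
$$\mathcal E_\rho(\mathbf X_K)\le\frac{\Delta^2+\alpha^2\rho^2}{4\alpha(K-L\alpha)}.\tag{9}$$
Given $\varepsilon>0$, the choice $\alpha=\Delta^2/(2\varepsilon N)$ yields $\mathcal E_\rho(\mathbf X_K)\le\varepsilon$ for every $K\ge N$. If also $\rho\ge2\|\mathbf\Lambda^*\|_{\mathbf S}$, then
$$|\Phi(\mathbf X_K)-\Phi^*|\le\varepsilon,\qquad\|\mathbf{DX}_K-\mathbf d\|_{\mathbf S^{-1}}\le2\varepsilon/\rho.$$

*Proof:* See Appendix C. ∎

Solving $N=K$ for $\varepsilon$ shows that a budget of $K$ iterations gives
$$\mathcal E_\rho(\mathbf X_K)\le\frac{L\Delta^2+\sqrt{L^2\Delta^4+K^2\rho^2\Delta^2}}{2K^2}\le\frac{L\Delta^2}{K^2}+\frac{\rho\Delta}{2K}.$$

### 3.2 Minimax Complexity

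A *method* is a deterministic procedure that knows $L,\Delta,\rho,\varepsilon$ and $\mathrm B,\mathrm D,\mathrm d,\mathbf S,\mathbf X^0$. In each iteration it may make the following two calls, in either order:

- one evaluation of $f$ and $\nabla f$ at any point;
- one evaluation of $\mathrm{prox}^t_r$ at any point and any $t>0$, together with the value of $r$ at the result.

All other computation is free, including linear algebra with $\mathrm B$ and $\mathrm D$. No span condition is imposed.

Let $K^*$ be the least $K$ for which some method, after $K$ iterations, outputs a point with $\mathcal E_\rho\le\varepsilon$ on every instance. The instances range over all dimensions, all matrices and preconditioners, and all $f,r$ satisfying Assumption 1 with a solution within $\Delta$ of $\mathbf X^0$.

**Theorem 3.** For all $L,\Delta,\rho,\varepsilon>0$,
$$N-\tfrac12\ln(1+\nu)-5\ \le\ K^*\ \le\ N-\tfrac12\ln(1+\nu)+8.$$
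The upper bound is achieved by recursion (6) with at most one restart.

*Proof:* See Appendices D and E. ∎

Since $\nu\le2L\Delta/\rho$, Algorithm 1 itself uses at most $6+\frac12\ln(1+2L\Delta/\rho)$ iterations more than the best method, at every accuracy. The certificate (3) requires at least $2N_r$ iterations, which is asymptotically twice the optimum as $\varepsilon\to0$. It is worse by an unbounded factor when the smooth term dominates.

## 4 Conclusion

O-BALPA retains the operator-independent stepsizes of BALPA and removes the upper bound on the limiting stepsize. With one restart, it is minimax optimal for (1) to within 13 iterations. We have not determined the remaining additive constant. The lower bound does not address randomized methods, or models that count gradient calls, proximal calls and linear solves separately.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Replace $F$ by $F-\langle\hat g,\cdot\rangle$ and $R$ by $R+\langle\hat g,\cdot\rangle$. This changes $g_k$ to $g_k-\hat g$ and $s_k$ to $s_k+\hat g$, and leaves all other vectors in (6) unchanged. It also leaves $\mathcal G$ unchanged, since $\hat g\perp p-\Pi p$. We may therefore assume $\hat g=0$.

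Put $\hat v=\Pi\hat p_K$, $Z_k=z_k+\beta_kg_k$ and $Y_k=Z_{k-1}-a_kg_k$. From (6),
$$Z_0=z_0,\qquad\Pi p_k=Y_k-\alpha_ks_k,\qquad Z_k=Y_k-b_ks_k,\qquad Z_K=Z.$$
Introduce the nonnegative quantities
$$\begin{aligned}
\zeta_k(v)&=F(v)-F(v_k)-\langle g_k,v-v_k\rangle,\\
\hat\zeta&=F(v)-F(\hat v)-\langle\hat g,v-\hat v\rangle,\\
\eta_k(v)&=R(v)-R(p_k)-\langle\sigma_k,v-p_k\rangle.
\end{aligned}$$
They too are unchanged by the replacement above.

**The smooth term.** Apply (5) to $(v_{k-1},v_k)$ with weight $A_{k-1}$, and add the definition of $\zeta_k$ with weight $a_k$. Since $A_kv_k-A_{k-1}v_{k-1}=a_kz_{k-1}$ and $L\ell_{k-1}\le A_{k-1}$,
$$\begin{aligned}
&A_k(F(v_k)-F(v))-A_{k-1}(F(v_{k-1})-F(v))+a_k\zeta_k(v)\\
&\quad\le a_k\langle g_k,z_{k-1}-v\rangle-\tfrac12\ell_{k-1}\|g_k-g_{k-1}\|^2\\
&\quad=\tfrac12\big(\|Z_{k-1}-v\|^2-\|Y_k-v\|^2+a_k\alpha_k\|g_k\|^2-\ell_{k-1}\|g_{k-1}\|^2\big).
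\end{aligned}\tag{10}$$
The equality uses $z_{k-1}=Z_{k-1}-\beta_{k-1}g_{k-1}$ and $a_k^2-\ell_{k-1}=a_k\alpha_k$. Note that $\ell_0=0$.

Because $\hat g=0$, inequality (5) for $(v_K,\hat v)$ gives
$$T_K(F(\hat v)-F(v))+\beta_K\hat\zeta\le A_K(F(v_K)-F(v))-\tfrac12\ell_K\|g_K\|^2.\tag{11}$$

**The nonsmooth term.** By (7),
$$R(p_k)+\langle u,e_k\rangle-R(v)+\eta_k(v)=\langle s_k,\Pi p_k-v\rangle+\langle u-u_{k-1},e_k\rangle-\|e_k\|^2/\alpha_k.\tag{12}$$
The two inner products satisfy
$$2b_k\langle s_k,\Pi p_k-v\rangle=\|Y_k-v\|^2-\|Z_k-v\|^2-b_k(\alpha_k-\beta_k)\|s_k\|^2,$$
$$2b_k\langle u-u_{k-1},e_k\rangle=C\|u_{k-1}-u\|^2-C\|u_k-u\|^2+(b_k^2/C)\|e_k\|^2.$$
By hypothesis, $b_k^2/C\le2b_k/\alpha_k$.

**Summation.** Sum (10) and $b_k$ times (12) over $1\le k\le K$, and add (11). This gives
$$\begin{aligned}
&T_K(F(\hat v)-F(v))+\sum_kb_k\big(R(p_k)+\langle u,e_k\rangle-R(v)\big)\\
&\quad+\sum_k\big(a_k\zeta_k(v)+b_k\eta_k(v)\big)+\beta_K\hat\zeta+\tfrac12\|Z-v\|^2+\tfrac C2\|u_K-u\|^2\\
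&\le A_0(F(v_0)-F(v))+\tfrac12\|z_0-v\|^2+\tfrac C2\|u_0-u\|^2\\
&\quad+\tfrac12\sum_k\big[(a_k\alpha_k-\ell_k)\|g_k\|^2-b_k(\alpha_k-\beta_k)\|s_k\|^2\big].
\end{aligned}\tag{13}$$
Add $A_0(R(\hat p_0)+\langle u,\hat p_0-\Pi\hat p_0\rangle-R(v))$ to both sides and apply Jensen's inequality to $R$. Bounding $\zeta_k(v)$ and $\hat\zeta$ from below by (5) yields (8). ∎

*Proof of Lemma 2:* We have $2Lh\le1$. The equation for $\beta_{m-1}$ gives $(m-1)h\le\beta_{m-1}\le\alpha$. Hence $\beta_k\le\alpha_k\le\alpha$, and so $\alpha_kb_k\le2\alpha^2=2C$.

For $1\le k<m$, we have $a_k=2hk$ and $A_k=hk(k+1)$. Thus
$$a_k\alpha_k=\ell_k=2hA_k\le A_k/L.$$
For $k\ge m$, we have $\ell_k=2\alpha^2\ge a_k\alpha_k$ and
$$A_k\ge hm(m-1)+\alpha=\alpha m\ge2L\alpha^2.$$
Finally, $b_i\ge h(2i+1)$ for $i<m$, and $b_i=2\alpha$ for $i\ge m$. Therefore
$$2\alpha k-T_k\le h\sum_{i=1}^{m-1}(2m-2i-1)=h(m-1)^2\le\alpha(m-1)\le2L\alpha^2.\qquad∎$$

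## Appendix B: Proof of Theorem 1

Consider the pairs $(v^*,u^*)\in\mathcal V\times\mathcal V^\perp$ with
$$-g(v^*)-u^*\in\partial R(v^*).\tag{14}$$
With $v^*=(\mathbf X^*,0)$ and $\mathbf\Lambda^*=\mathbf S^{-1}\hat{\mathbf D}(u^*-\nabla F(v^*))$, this is the saddle-point condition in Assumption 1. These pairs are also the saddle points of $F(\Pi p)+R(p)+\langle u,p-\Pi p\rangle$. They therefore form a nonempty product set $\mathcal V^*\times\mathcal U^*$, where $\mathcal V^*$ is the set of minimizers of $F+R$ on $\mathcal V$.

By continuity of $\nabla F$, it suffices to show that $\hat p_K$ and $\bar u_K=\frac1K\sum_{k=1}^Ku_k$ converge to points of $\mathcal V^*$ and $\mathcal U^*$.

**Summability.** Take $(v,u)=(v^*,u^*)$ and put $g^*=g(v^*)$. Then $\mathcal G(p)=D_F(\Pi p)+D_R(p;u^*)$, where
$$D_F(v')=F(v')-F(v^*)-\langle g^*,v'-v^*\rangle\ge0,$$
$$D_R(p;u^*)=R(p)-R(v^*)+\langle g^*+u^*,p-v^*\rangle\ge0.$$
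Both terms vanish on $\mathcal V^*$. By (5), $g^*$ does not depend on the choice of $v^*$.

Since $A_0=0$, the first line of (13) equals $T_KD_F(\hat v)+\sum_kb_kD_R(p_k;u^*)$. Its last line is nonpositive by Lemma 2. Consequently:

- the sequences $\zeta_k(v^*)$, $\eta_k(v^*)$ and $D_R(p_k;u^*)$ are summable;
- $\mathcal G(\hat p_K)\to0$;
- $u_K$ and $z_K+\beta_K(g_K-g(\Pi\hat p_K))$ are bounded.

By (5), both $g_K$ and $g(\Pi\hat p_K)$ tend to $g^*$. Hence $z_K$ is bounded.

For $k>m$, the recursion gives
$$z_k+\alpha g_k=z_{k-1}+\alpha g_{k-1}-2\alpha(g_k+s_k),\qquad\Pi p_k=z_k+\alpha(g_k+s_k),\tag{15}$$
$$u_k=u_{k-1}+2e_k/\alpha,\qquad\sigma_k=s_k-\tfrac12(u_{k-1}+u_k).\tag{16}$$
Thus $s_k$, $e_k$ and $p_k$ are bounded, and the arithmetic means of $s_k$ tend to $-g^*$.

**Cluster points.** We have $\hat p_K-\Pi\hat p_K=Cu_K/T_K\to0$. By lower semicontinuity, all cluster points of $\hat p_K$ lie in $\mathcal V^*$.

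For every $p$, (7) gives
$$R(p)\ge R(v^*)+\langle\sigma_k,p-v^*\rangle-\eta_k(v^*).$$
Averaging over $k$ and using (16) shows that every cluster point of $\bar u_K$ satisfies (14).

**Uniqueness.** Let $v,v'$ be cluster points of $\hat p_K$. Since $D_F$ and $D_R$ vanish at both,
$$\zeta_k(v)-\zeta_k(v')+\eta_k(v)-\eta_k(v')=-\langle g_k+s_k,v-v'\rangle.$$
The left side is absolutely summable. By (15), $\langle p_k,v-v'\rangle=\langle\Pi p_k,v-v'\rangle$ converges. So does its weighted average $\langle\hat p_K,v-v'\rangle$, which forces $v=v'$.

Let $u,u'$ be cluster points of $\bar u_K$. Then
$$\langle e_k,u-u'\rangle=D_R(p_k;u)-D_R(p_k;u')$$
is absolutely summable. By (16), $\langle u_k,u-u'\rangle$ converges, which forces $u=u'$. ∎

## Appendix C: Proof of Theorem 2

Take $v=(\mathbf X^*,0)$, so that $\|z_0-v\|\le\Delta$. Lemmas 1 and 2 give
$$2T_K\mathcal G(\hat p_K)\le\Delta^2+\alpha^2\|u\|^2\qquad\text{for all }u\in\mathcal V^\perp.\tag{17}$$
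By construction, $\Phi(\mathbf X_K)=F(\Pi\hat p_K)+R(\hat p_K)$. The point $(\mathbf X_K,0)$ agrees with $\Pi\hat p_K$ in its first block and with $\hat p_K$ in the others. Therefore
$$\|\mathbf{DX}_K-\mathbf d\|_{\mathbf S^{-1}}\le\|(\mathbf X_K,0)-\Pi\hat p_K\|\le\|\hat p_K-\Pi\hat p_K\|.$$
Maximizing over $\|u\|\le\rho$ in (17) yields
$$\mathcal E_\rho(\mathbf X_K)\le\frac{\Delta^2+\alpha^2\rho^2}{2T_K},\tag{18}$$
and (9) follows from Lemma 2.

For $\alpha=\Delta^2/(2\varepsilon N)$, the definitions (4) give
$$2L\alpha=\nu,\qquad\Delta^2+\alpha^2\rho^2=2\varepsilon\alpha(2N-\nu).\tag{19}$$
Hence $\mathcal E_\rho(\mathbf X_K)\le\varepsilon(2N-\nu)/(2K-\nu)\le\varepsilon$ for $K\ge N$.

The saddle-point inequality gives
$$\Phi(\mathbf X_K)-\Phi^*\ge-\|\mathbf\Lambda^*\|_{\mathbf S}\|\mathbf{DX}_K-\mathbf d\|_{\mathbf S^{-1}}.$$
Together with $\mathcal E_\rho(\mathbf X_K)\le\varepsilon$ and $\rho\ge2\|\mathbf\Lambda^*\|_{\mathbf S}$, this proves the last two estimates. ∎

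## Appendix D: Proof of the Upper Bound in Theorem 3

If $\nu\le6$, Theorem 2 suffices. Assume $\nu>6$. Take $\alpha=\Delta^2/(2\varepsilon N)$, so that (19) holds, and take $v=(\mathbf X^*,0)$.

**First stage.** Let $t_0=0$ and $t_{k+1}=1+\sqrt{1+t_k^2}$. This is twice the sequence used in [16]. It satisfies $t_1=2$ and
$$t_{k+1}^2-2t_{k+1}=t_k^2,\qquad t_{k+1}-t_k=1+\frac1{t_k+\sqrt{1+t_k^2}}\ge\frac{2t_k+2}{2t_k+1}.$$
Moreover, $t_{k+1}-t_k\le5/4$ for $k\ge1$.

The function $\chi(t)=t-\frac12\ln(1+t)$ is increasing and convex on $[0,\infty)$, with $\chi'(t)=\frac{2t+1}{2t+2}$. Hence $\chi(t_{k+1})\ge\chi(t_k)+1$. Let $n_0$ be the largest index with $t_{n_0}\le\nu-2$. Then $\nu-2<t_{n_0+1}\le\nu$, and so
$$n_0+1\le\nu-\tfrac12\ln(1+\nu).\tag{20}$$

Run (6) for $n_0$ iterations from the initial state of Algorithm 1, with
$$\alpha_k=\frac{t_k+2}{2L},\qquad\beta_k=\frac{t_{k+1}-2}{2L},\qquad C=\frac{\alpha^2}\lambda,\qquad\lambda=1-\frac4{LT},$$
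where $T=T_{n_0}$. For $1\le k\le n_0$, these parameters satisfy
$$a_k=\frac{t_k}L,\qquad A_k=\frac{t_k^2}{2L}=L\ell_k,\qquad a_k\alpha_k-\ell_k=\frac{a_k}L,\qquad\alpha_k-\beta_k\ge\frac4{3L},\qquad\alpha_k\le\alpha.$$
Also $LT=\frac12t_{n_0+1}(t_{n_0+1}-1)-1$. Therefore
$$A':=\lambda T\ge\frac{(\nu-2)(\nu-3)-10}{2L}\ge\frac{\nu(\nu-6)}{2L}=\alpha(\nu-6)>0.\tag{21}$$
Thus $0<\lambda<1$, and Lemma 1 applies with $K=n_0$.

Put $G=\sum_ka_k(g_k-\hat g)$, $H=\sum_kb_k(s_k+\hat g)$ and $\gamma=g(v)-\hat g$. Then $G+H=z_0-Z$. By Jensen's and Young's inequalities,
$$L\mathcal R_{n_0}\le2\langle G,\gamma\rangle-T\|\gamma\|^2-\frac4{3T}\|H\|^2\le\frac{\|G\|^2-\frac43\|H\|^2}T\le\frac4T\|G+H\|^2.$$
That is, $\mathcal R_{n_0}\le(1-\lambda)\|z_0-Z\|^2$.

Define $z'=(1-\lambda)z_0+\lambda Z$. Computing it requires $\hat g$, for which we count one extra iteration. Multiply (8) by $\lambda$ and use
$$\|z'-v\|^2=(1-\lambda)\|z_0-v\|^2+\lambda\|Z-v\|^2-\lambda(1-\lambda)\|z_0-Z\|^2.$$
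We obtain
$$2A'\mathcal G(\hat p_{n_0})+\|z'-v\|^2+\alpha^2\|u_{n_0}-u\|^2\le\Delta^2+\alpha^2\|u\|^2.\tag{22}$$

**Second stage.** Restart (6) from $(A_0,z_0,u_0,\hat p_0)=(A',z',u_{n_0},\hat p_{n_0})$, with
$$C=\alpha^2,\qquad\alpha_k=\beta_k=\alpha\min\{k/9,1\}.$$
For $k\le8$, we have $L\ell_k=\alpha\nu c_k$, where $c_k=k(2k+1)/162\le\min\{1,k^2/54\}$. By (21),
$$L\ell_k\le A'+6\alpha c_k\le A'+\alpha k^2/9=A_k.$$
For $k\ge9$, we have $L\ell_k=\alpha\nu\le A'+9\alpha\le A_k$. So Lemma 1 applies. Since $a_k$ is nondecreasing and $\alpha_k=\beta_k$, its remainder is nonpositive.

Combining (8) with (22) gives (17), and hence (18), after $j$ iterations of this stage. The total weight is
$$T_j\ge A'+2\alpha(j-4)\ge\alpha(\nu+2j-14).$$
For $j=\lceil N-\nu\rceil+7$, this is at least $\alpha(2N-\nu)$. By (19), the error is at most $\varepsilon$. By (20), the number of iterations is
$$n_0+1+j\le N-\tfrac12\ln(1+\nu)+8.\qquad∎$$

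## Appendix E: Proof of the Lower Bound in Theorem 3

We show that if
$$0\le K\le N-\tfrac12\ln(1+\nu)-5,\tag{23}$$
then every $K$-iteration method has $\mathcal E_\rho\ge\varepsilon$ on some instance. If the second inequality is strict, it also holds for a slightly larger $\varepsilon$. The theorem follows.

**Parameters.** Put
$$\omega^2=\frac{\Delta^2}{2N},\qquad n_1=\max\big\{1,\lfloor\nu-2-\tfrac12\ln(1+\nu)\rfloor\big\},\qquad n_2=\big\lfloor N-\max\{\nu,\tfrac32\}\big\rfloor.$$
Then
$$\nu=\frac{2L\omega^2}\varepsilon,\qquad0\le n_2\le N-\nu=\frac{\rho^2\omega^2}{2\varepsilon^2}.\tag{24}$$
In both cases $\nu\ge\frac32$ and $\nu<\frac32$, we have $n_1+n_2>N-\frac12\ln(1+\nu)-4$. Hence (23) implies $K\le n_1+n_2-2$.

**The smooth function.** Set $\lambda_{n_1}=\varepsilon/\omega$ and $h_{n_1}=\varepsilon+\lambda_{n_1}^2/L$. For $i<n_1$, set
$$h_i=n_1h_{n_1}/i,\qquad\lambda_i=\sqrt{L(h_i-h_{i+1})}.$$
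On $\mathbb R^{n_1}$ define
$$\varphi(\xi)=\max_{\pi\ge0,\ \sum_i\pi_i\le1}\ \sum_{i=1}^{n_1}\Big[\pi_i(h_i-\lambda_i\xi_i)-\frac{\pi_i^2\lambda_i^2}{2L}\Big].$$
This is the conjugate of a $1/L$-strongly convex function of $(-\lambda_i\pi_i)_i$. It is therefore convex and $L$-smooth, with gradient $(-\lambda_i\pi_i)_i$ at the maximizer $\pi$. We need two properties.

(a) *If $\xi_j=0$ for all $j\ge i$, then $\partial_j\varphi(\xi)=0$ for all $j>i$.* Suppose that $\pi_j>0$ for some $j>i$. Then
$$h_j-\pi_j\lambda_j^2/L<h_{i+1}\le h_i-\pi_i\lambda_i^2/L.$$
Moving a little mass from $j$ to $i$ increases the objective, a contradiction.

(b) *With $\varphi^*=\lambda_{n_1}^2/(2L)$,*
$$\varphi(\xi)\ge\varphi^*+\varepsilon(1-\xi_{n_1}/\omega).\tag{25}$$
This follows by taking $\pi_{n_1}=1$. Define $\xi^*$ by $\xi_i^*=h_i/\lambda_i$ for $i<n_1$ and $\xi^*_{n_1}=\omega$. At $\xi^*$, the summands with $i<n_1$ are nonpositive and the last is at most $\varphi^*$. So $\varphi(\xi^*)=\varphi^*$.

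**The instance.** Let $\mathrm x=(\mathrm x^1,\mathrm x^2,\mathrm x^3)$ and $\mathrm y=(\mathrm y^1,\mathrm y^2,\mathrm y^3)$, with all six blocks in $\mathbb R^M$, where $M=7(n_1+n_2)$. With $\kappa=\sqrt{n_2+1}$, take
$$\mathrm{Bx}=(\mathrm x^2,\kappa\mathrm x^3,\kappa\mathrm x^3),\quad\mathrm D=0,\quad\mathrm d=0,\quad\mathbf S=\mathrm{diag}(I,\mathrm{BB}^{\mathsf T}+I),\quad\mathbf X^0=0.$$
The norm in (2) is then the distance $\delta(\mathbf X)$ from $\mathbf X$ to $\{\mathrm y=\mathrm{Bx}\}$.

Let $o_1,\dots,o_{n_1+n_2}\in\mathbb R^M$ be orthonormal vectors, to be chosen below. Define
$$\xi_i=\langle o_i,\mathrm x^1\rangle\ \ (i<n_1),\qquad\xi_{n_1}=\theta_0=\langle o_{n_1},\mathrm x^2\rangle,\qquad\psi_0=\langle o_{n_1},\mathrm y^1\rangle,$$
$$\theta_j=\langle o_{n_1+j},\mathrm y^2\rangle,\qquad\psi_j=\langle o_{n_1+j},\mathrm y^3\rangle\qquad(1\le j\le n_2).$$
Let $f(\mathrm x)=\varphi(\xi)$, and let $r$ be the indicator function of
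$$\{\mathrm y:\ \psi_0\le\omega,\ \ \psi_{j-1}=\theta_j\text{ for }1\le j\le n_2\}.$$

Every feasible point has $\xi_{n_1}=\psi_0\le\omega$. By (b), $\Phi^*=\varphi^*$, and a solution $\mathbf X^*$ is given by
$$\mathrm x^1=\sum_{i<n_1}\xi_i^*o_i,\qquad\mathrm x^2=\omega o_{n_1},\qquad\mathrm x^3=\frac\omega\kappa\sum_{j=1}^{n_2}o_{n_1+j},\qquad\mathrm y=\mathrm{Bx}.$$
A multiplier exists because the constraints are polyhedral.

**The radius.** For $i<n_1$, we have $(\xi_i^*)^2=(n_1h_{n_1}/L)(1+1/i)$. By (24), $h_{n_1}/L=2\omega^2(\nu+2)/\nu^2$. Hence
$$\frac{\|\mathbf X^*\|^2}{2\omega^2}\le\frac{\nu+2}{\nu^2}\,n_1\sum_{i<n_1}\Big(1+\frac1i\Big)+n_2+\frac32.\tag{26}$$
If $n_1=1$, the right side is $n_2+\frac32\le N$. If $n_1\ge2$, then
$$n_1\sum_{i<n_1}\Big(1+\frac1i\Big)\le n_1\big(n_1+\ln(1+\nu)\big)\le\big(n_1+\tfrac12\ln(1+\nu)\big)^2\le(\nu-2)^2.$$
The first term in (26) is then at most $\nu-2$, and the right side is again at most $N$. Thus $\|\mathbf X^*\|\le\Delta$.

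**The resisting oracle.** Say that a query has *level* $l$ if all its blocks are orthogonal to every $o_i$ with $i>l$.

The mapping $\mathrm{prox}_r^t$ is a projection. It acts separately on the pairs $(\psi_{j-1},\theta_j)$, or on $\psi_0$ alone if $n_2=0$. It fixes zero pairs and all remaining coordinates. Together with (a), this gives the following for a query of level $l$.

- If $l<n_1$, the answer to a gradient call is determined by $o_1,\dots,o_{l+1}$, and a proximal call returns its argument.
- If $l\ge n_1$, the answer to a gradient call is determined by $o_1,\dots,o_{n_1}$, and the answer to a proximal call by $o_1,\dots,o_{l+1}$.

Run the method, and let $l$ count the vectors chosen so far, starting from $l=0$. Whenever a call requires $o_{l+1}$, choose it orthogonal to the earlier vectors and to all blocks of all queries so far, including the current one.

Each iteration increases $l$ by at most one, except possibly a single iteration in which $l$ passes from $n_1-1$ to $n_1+1$. After $K$ iterations, therefore, $l\le K+1<n_1+n_2$. Choose the remaining vectors in the same way, and also orthogonal to the blocks of the output. This is possible because there are at most $6K+6$ blocks in all. Every answer given is correct for the resulting instance, and the output $\mathbf X$ has $\theta_{n_2}=0$.

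**The error.** If $r(\mathrm y)=\infty$ at the output, there is nothing to prove. Otherwise
$$\xi_{n_1}=\theta_0-\theta_{n_2}=\sum_{j=0}^{n_2-1}(\theta_j-\psi_j).$$
Points with $\mathrm y=\mathrm{Bx}$ satisfy $\mathrm x^2=\mathrm y^1$ and $\mathrm y^2=\mathrm y^3$. Hence
$$2\delta(\mathbf X)^2\ge\|\mathrm x^2-\mathrm y^1\|^2+\|\mathrm y^2-\mathrm y^3\|^2\ge\sum_{j=0}^{n_2-1}(\theta_j-\psi_j)^2.$$
By the Cauchy–Schwarz inequality and (24),
$$\xi_{n_1}\le\sqrt{2n_2}\,\delta(\mathbf X)\le\rho\omega\,\delta(\mathbf X)/\varepsilon.$$
Inequality (25) now gives
$$\mathcal E_\rho(\mathbf X)\ge\varepsilon-\varepsilon\xi_{n_1}/\omega+\rho\,\delta(\mathbf X)\ge\varepsilon.\qquad∎$$
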